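# Limits of Kernel Choice for First Order Stein Tests on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein tests on Riemannian manifolds can be built from Stein operators of zeroth, first or second order. Xu and Matsuda (2021) recommend the first order operator, which is defined through a coordinate system. We study how far this test can be improved when its scalar kernel is optimized over all smooth kernels, with full knowledge of the alternative. Under such tuning, the other two tests have local Bahadur efficiency one. For uniformity on $\mathcal S^d$ in spherical coordinates, we exhibit a von Mises–Fisher alternative against which the optimal first order efficiency is exactly $1/2$ for $d=2$ and $(\log d+O(1))/d$ in general. In any coordinate system, we compute its limit for nulls that concentrate at a nondegenerate mode inside the chart. In angular coordinates on a closed manifold other than a torus, no smooth positive null allows efficiency one against all alternatives, even after a linear change of the angles. On a torus of dimension at least three with its standard angles, only isotropic wrapped normal and cardioid nulls can allow it. In contrast, after almost any linear change of the angles of a torus, every null close enough to uniform in a smooth norm allows it.

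## 1 Introduction

Directions, pairs of angles and rotations are observations on spheres, tori and rotation groups. Common models for such data, including the bivariate von Mises and Fisher distributions, have normalization constants that are hard to evaluate. Kernel Stein discrepancy (KSD) gives goodness-of-fit tests that avoid these constants (Chwialkowski et al., 2016; Liu et al., 2016).

Building on their test for spheres (Xu and Matsuda, 2020), Xu and Matsuda (2021) defined manifold KSD (mKSD) tests of zeroth, first and second order. They compared the three by Bahadur efficiency, for one kernel and von Mises alternatives to uniformity on the circle, and by simulation on $\mathrm{SO}(3)$. They recommended the first order test, with the kernel tuned for power. This test remains in use (Kalinke et al., 2026; Matteucci and Kalinke, 2026).

Several limitations of KSD tests are known for a given kernel or kernel family. Jitkrittum et al. (2017) compared Bahadur slopes for Gaussian kernels. Liu et al. (2023) proved a loss of power for well-separated mixtures. Hagrass et al. (2024) proved minimax suboptimality over classes of alternatives defined from the kernel, and repaired it by changing the statistic. However, these results leave open whether a better kernel would remove the loss against a given alternative.

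The closest mathematical precedent concerns representations of a covariance as a double integral of an inner product of gradients. Bobkov et al. (2001) showed that such a representation characterizes Gaussian measures on $\mathbb R^d$, $d\ge2$. Bobkov and Duggal (2024, 2025) treated the circle and the uniform distribution on spheres. We will see that a representation of this type produces efficient first order tests.

In this paper, we bound the efficiency of the first order test over all scalar kernels, and construct kernels that approach the bounds. After reviewing the background, we show that certain pairs of alternatives have the same first order discrepancy for every kernel. We use this to evaluate the optimal efficiency on spheres, on $\mathrm{SO}(3)$ and for concentrated nulls. Then, we ask which nulls allow efficiency one against every alternative. For angular coordinates and their linear changes, the answer depends on whether the manifold is a torus and, if it is, on the arithmetic of the change. Longer proofs are given in the supplementary material.

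## 2 Background

### 2.1 Coordinates on Riemannian Manifolds

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$, and let the null density $q$ be smooth and positive. Let $\theta$ be a smooth coordinate system on an open set $U$ of full measure, with volume element $J$. We write $\partial_i=\partial/\partial\theta^i$ and $\nabla=(\partial_1,\dots,\partial_d)^\top$. Expectations and variances are under $q$ unless indicated otherwise.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. By *angular coordinates* we mean a smooth map from
$$\Omega=[0,\pi]^a\times\mathbb T^{d-a}$$
to $\mathcal M$ that takes the interior diffeomorphically onto a set of full measure, with $J=0$ on $\partial\Omega$. We identify a point with its angles $x=(x_1,\dots,x_d)$. The case $a=0$ occurs only when $\mathcal M$ is a torus.

A *linear change* of the angles is $\theta=B^{-1}x$ for an invertible matrix $B$. We put $G=BB^\top$, so that $\nabla u\cdot\nabla v=(\nabla_xu)^\top G\,\nabla_xv$. The *standard angles* correspond to $B=I$.

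**Torus.** Here $a=0$ and $J$ is constant. The bivariate von Mises density is proportional to
$$\exp\{\kappa_1\cos(x_1-\mu_1)+\kappa_2\cos(x_2-\mu_2)+\lambda_{12}\sin(x_1-\mu_1)\sin(x_2-\mu_2)\}.$$

**Sphere.** Spherical coordinates on $\mathcal S^d$ have $a=d-1$. For this example, we list the periodic angle first, so that $J=\prod_{j=1}^d\sin^{j-1}x_j$.

**Rotation group.** The Euler angles $X=R_z(\alpha)R_y(\beta)R_z(\gamma)$ on $\mathrm{SO}(3)$ have $a=1$ and $J\propto\sin\beta$.

### 2.2 Kernel Stein Discrepancy on $\mathcal M$

Put $D_if=\partial_if+f\,\partial_i\log(qJ)$. The three Stein operators are
$$\mathcal A^{(0)}f=f-\mathbb Ef,\qquad \mathcal A^{(1)}\mathbf f=\sum_iD_if^i,\qquad \mathcal A^{(2)}f=q^{-1}\operatorname{div}(q\operatorname{grad}f).$$
The last is the operator of Barp et al. (2022).

A *kernel* is a smooth, real, positive semidefinite function $k$ on $\mathcal M\times\mathcal M$, with reproducing kernel Hilbert space $\mathcal H$. The first order feature map is
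$$\xi(x)=\big(D_ik(x,\cdot)\big)_{i=1}^d\in\mathcal H^d.$$
For order $c=0,2$, we use $\xi(x)=\mathcal A^{(c)}k(x,\cdot)\in\mathcal H$. We require only Stein's identity, namely $\mathbb E\|\xi\|<\infty$ and $\mathbb E\xi=0$. In angular coordinates and their linear changes, every kernel satisfies it, because $qJ$ is smooth on $\Omega$ and vanishes on $\partial\Omega$.

The Stein kernel is $h(x,\tilde x)=\langle\xi(x),\xi(\tilde x)\rangle$, and $\operatorname{mKSD}(p\|q)=\|\mathbb E_p\xi\|$. Given a sample $x^{(1)},\dots,x^{(n)}$, the test rejects for large values of
$$T_n=\Big\|\frac1n\sum_{i=1}^n\xi(x^{(i)})\Big\|,$$
whose square is the usual V-statistic.

## 3 Bahadur Efficiency with Optimal Kernels

For a bounded measurable function $u$, define
$$|u|_k=\|\mathbb E[u\xi]\|,\qquad w_k=\sup_v\frac{|v|_k^2}{\operatorname{Var}v},\qquad c_k(u)=\frac{|u|_k^2}{w_k}.$$
The supremum is over bounded $v$ with positive variance. We set $c_k=0$ if $w_k\in\{0,\infty\}$. Note that $\operatorname{mKSD}(p\|q)=|p/q|_k$ and $c_k(u)\le\operatorname{Var}u$. The following standard calculation identifies $c_k$ as a Bahadur slope (Bahadur, 1960).

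**Proposition 1.**

1. *If $0<\mathbb Eh(x,x)<\infty$, then $w_k$ is the largest eigenvalue of $h$ under $q$. For bounded $p/q$, the approximate Bahadur slope at $p$ is $c_k(p/q)$.*
2. *Let $u$ be bounded with $\mathbb Eu=0$, let the data follow $q(1+\varepsilon u)$, and let $L_n$ be the exact p-value of $T_n$. For every kernel, almost surely,*
$$\limsup_{n\to\infty}\Big(-\frac2n\log L_n\Big)\le\varepsilon^2\{c_k(u)+o(1)\},$$
*where $o(1)$ refers to $\varepsilon\to0$. If $k$ has finite rank and $h$ is bounded, the reverse inequality holds for the lower limit.*

**Definition 1.** For the first order test and $\operatorname{Var}u>0$, the *optimal efficiency* is
$$\operatorname{Eff}_q(u)=\frac{C(u)}{\operatorname{Var}u},\qquad C(u)=\sup_kc_k(u).$$

The denominator is the local slope of the likelihood ratio test. The kernel may depend on both $q$ and $u$. All kernels constructed below have finite rank and bounded Stein kernel. Thus, our results hold for exact local slopes as well as for approximate slopes.

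Since $\sqrt C$ is a supremum of seminorms, each bounded by the standard deviation,
$$\big|\sqrt{C(u)}-\sqrt{C(v)}\big|\le\sqrt{\operatorname{Var}(u-v)}.\tag{1}$$
In particular, if $p_\kappa\propto qe^{\kappa u}$, then $\operatorname{Eff}_q(p_\kappa/q)\to\operatorname{Eff}_q(u)$ as $\kappa\to0$.

**Proposition 2.** *For every smooth nonconstant $u$, the zeroth and second order tests have a kernel with $c_k(u)=\operatorname{Var}u$. The same holds for the first order test on the circle with its standard angle.*

*Proof.* Solve $\mathcal A^{(c)}f=u-\mathbb Eu$. This is immediate for $c=0$, and is an integration for $c=d=1$. For $c=2$, the operator is elliptic and self-adjoint in $L^2(q)$, and its null space consists of the constants. The kernel $f\otimes f$ then has Stein kernel $(u-\mathbb Eu)\otimes(u-\mathbb Eu)$. ∎

Thus, $\operatorname{Eff}_q(u)\le1$ is also the efficiency of the first order test relative to the second order test when both are optimally tuned. On the circle, the two tests tie. In higher dimensions, they are separated by the following form of the discrepancy. Write $\|g\|_k=\|\mathbb E[g(x)k(x,\cdot)]\|_{\mathcal H}$.

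**Lemma 1.** *Let $v\in C_c^\infty(U)$. In angular coordinates or a linear change of them, $v\in C^\infty(\Omega)$ is also allowed. Then, for the first order test,*
$$|v|_k^2=\sum_i\|\partial_iv\|_k^2=\mathbb E_{x,\tilde x}\big[k(x,\tilde x)\,\nabla v(x)\cdot\nabla v(\tilde x)\big].\tag{2}$$

*Proof.* For $f\in\mathcal H$, integration by parts gives $\mathbb E[vD_if]=\int v\,\partial_i(qJf)\,d\theta=-\mathbb E[f\partial_iv]$, with no boundary term. Hence the $i$th component of $\mathbb E[v\xi]$ is $-\mathbb E[\partial_iv(x)k(x,\cdot)]$. ∎

For two such functions, it follows that
$$\nabla v_1(x)\cdot\nabla v_2(\tilde x)=0\ \text{ for all }x,\tilde x\quad\Longrightarrow\quad C(v_1+v_2)=C(v_1-v_2).\tag{3}$$

## 4 Limits of First Order Tests

### 4.1 Uniform distribution

First, we consider the higher-dimensional version of the problem analyzed by Xu and Matsuda (2021). On $\mathcal S^2$, take $u=\sin x_1\sin x_2$ and $v=\cos x_1\cos x_2$. Their partial derivatives agree up to order and sign, so $|u|_k=|v|_k$ for every kernel. However, $\operatorname{Var}u=1/3$ and $\operatorname{Var}v=1/6$. Therefore, no kernel has efficiency above $1/2$ against $u$. This bound is sharp, and the loss grows with the dimension.

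**Theorem 1.** *Let $q$ be uniform on $\mathcal S^d$, $d\ge2$, with standard spherical coordinates. Let $u=\prod_j\sin x_j$. This is a Cartesian coordinate, so $p_\kappa\propto e^{\kappa u}$ is a von Mises–Fisher family. Then*
$$\frac{\max\{1,\ \log d-3\}}d\le\operatorname{Eff}_q(u)\le\frac1d\sum_{j=1}^{d-1}\frac1j.$$
*In particular, $\operatorname{Eff}_q(u)=1/2$ on $\mathcal S^2$. The value is also $1/2$ for the uniform null on $\mathrm{SO}(3)$ with Euler angles, against the Fisher alternative $u=X_{23}$.*

### 4.2 Concentrated distributions

Next, we allow an arbitrary coordinate system.

**Theorem 2.** *Let $d\ge2$ and $q_t\propto e^{-tV}$. Assume that $V$ is smooth and has a unique global minimizer $x_0$, which lies in $U$ and has positive definite coordinate Hessian $H$. If $u$ is smooth and $b=\nabla u(x_0)\ne0$, then*
$$\lim_{t\to\infty}\operatorname{Eff}_{q_t}(u)=\frac{|b|^2}{\lambda_{\max}(H)\,b^\top H^{-1}b}.$$
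*The minimum of this limit over $b$ is $\lambda_{\min}(H)/\lambda_{\max}(H)$.*

Since $H$ is arbitrary, no fixed coordinate system in dimension $d\ge2$ has a positive efficiency guarantee over all nulls. The limit is attained by a rank one kernel that is constant near $x_0$.

For example, consider the Fisher distribution $q_t\propto\exp\{t\operatorname{tr}(R^\top X)\}$, where $R\in\mathrm{SO}(3)$ and $|R_{33}|<1$. In Euler angles, $H$ is proportional to the metric
$$d\alpha^2+d\beta^2+d\gamma^2+2\cos\beta\,d\alpha\,d\gamma,$$
whose eigenvalues at $R$ are $1$ and $1\pm R_{33}$. Linear functions of $X$ realize every $b$. Hence the smallest limit within the Fisher family is
$$\frac{1-|R_{33}|}{1+|R_{33}|}.$$
The vectorcardiogram model in Xu and Matsuda (2021) has $R_{33}\approx-0.844$, for which this limit is about $0.085$. Their fitted concentration is $t=5.63$, and we do not claim the same value at finite $t$.

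### 4.3 Distributions on the torus

For a fixed null on the torus, the worst loss can be bounded from both sides.

**Theorem 3.** *Let $q\propto e^{-V}$ on $\mathbb T^d$, $d\ge2$, with the standard angles. Define*
$$\lambda=\inf_f\frac{\mathbb E|\nabla f|^2}{\operatorname{Var}f},\qquad \omega=\max_x\,(\lambda_{\max}-\lambda_{\min})(\nabla^2V(x)),\qquad r=\sup_{i\ne j,\ f,g}\operatorname{Corr}(f(x_i),g(x_j)).$$
*Then, with all functions ranging over smooth nonconstant ones,*
$$\frac\lambda{\lambda+\omega}\le\inf_u\operatorname{Eff}_q(u)\le\frac{1-r}{1+r}.$$

Thus, any dependence between two angles causes a loss that no kernel removes. The lower bound uses the Bochner identity, in the spirit of Helffer and Sjöstrand (1994).

## 5 Fully Efficient First Order Tests

**Definition 2.** A null $q$ is *fully efficient* in a given coordinate system if $\operatorname{Eff}_q(u)=1$ for every smooth nonconstant $u$ on $\mathcal M$.

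Write $\varphi(s)=\mathbb Ee^{\mathrm is\cdot x}$. An *isotropic wrapped normal* distribution on $\mathbb T^d$ has $\varphi(m)=\exp(\mathrm im\cdot\mu-\sigma^2|m|^2/2)$ for $m\in\mathbb Z^d$, where $\sigma>0$. A *cardioid* has density proportional to $1+2\rho\cos(x_j-\mu)$ for one index $j$, where $0\le\rho<1/2$. The case $\rho=0$ is the uniform distribution.

### 5.1 Rigidity

**Theorem 4.** *Let $d\ge2$.*

1. *In angular coordinates with $a\ge1$, and in every linear change of them, no null is fully efficient. This covers all angular coordinates on manifolds other than tori.*
2. *On $\mathbb T^d$ with the standard angles, a fully efficient null has independent angles. For $d=2$, a fully efficient bivariate von Mises distribution is uniform. For $d\ge3$, a fully efficient null is an isotropic wrapped normal or a cardioid.*
3. *Conversely, with the standard angles, all isotropic wrapped normals and all cardioids with $\rho\le1/\sqrt8$ are fully efficient.*

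The kernel in Definition 2 may change with the alternative, so no common covariance representation is assumed. Nevertheless, Eq. (3) leads to a functional equation of Kac–Bernstein type; see Feldman (2008) for such equations on groups. We do not decide the case of cardioids with $\rho>1/\sqrt8$, and we do not classify all fully efficient nulls on $\mathbb T^2$.

### 5.2 Irrational changes of the angles

On the torus, the obstruction comes from pairs of orthogonal integer frequencies. A linear change can remove all such pairs. The set of fully efficient nulls then contains a whole neighborhood of the uniform distribution.

**Theorem 5.** *Consider a linear change of the angles on $\mathbb T^d$. Suppose that, for some $c>0$,*
$$|m^\top Gn|\ge c\,(|m||n|)^{-d}\qquad\text{for all }m,n\in\mathbb Z^d\setminus\{0\}.\tag{4}$$
*Then there is $\delta=\delta(G)>0$ such that every null satisfying*
$$\sum_{m\ne0}|m|^{2d+2}|\varphi(m)|\le\delta$$
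*is fully efficient. Moreover, one sequence of kernels $k_N$, depending only on $q$ and $G$, satisfies $c_{k_N}(u)\to\operatorname{Var}u$ for all smooth $u$.*

*Condition (4) holds for Lebesgue-almost every positive definite $G$. For $d=2$, it holds for*
$$G=\begin{pmatrix}2^{1/3}&1\\1&2^{2/3}\end{pmatrix}.$$

With this $G$, every bivariate von Mises distribution with sufficiently small $\kappa_1,\kappa_2,|\lambda_{12}|$ is fully efficient. With the standard angles, only the uniform one is. Theorem 2 shows that some restriction on $q$ is necessary when $d\ge2$. Theorem 4 shows that no linear change of angular coordinates has this effect on any other manifold.

## 6 Comparison between mKSD Tests

**Normalization of the slope.** Xu and Matsuda (2021) divide the squared discrepancy by $(\mathbb E_{x,\tilde x}h^2)^{1/2}$ in place of $w_k$. This denominator is at least $w_k$, with equality for Stein kernels of rank one. Hence Proposition 2 and all our upper bounds also hold for their formula. Our lower bounds concern the slopes in Proposition 1.

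**Choosing mKSD tests.** The first order test uses vector-valued test functions, but all components share one kernel. A function included to detect a change in one coordinate also contributes noise in the others. For this reason, its larger function class gives no advantage once kernels are fully tuned. This is compatible with a finite-sample advantage within a particular kernel family.

**Scope.** Our bounds apply to scalar kernels that are held fixed as $n\to\infty$, including kernels selected on an independent training sample. They do not cover general matrix-valued kernels, such as those used for preconditioning by Wang et al. (2019). Nor do they cover the non-coordinate vector fields of Qu and Vemuri (2025) or the regularized statistic of Hagrass et al. (2024). Several of our constructions use moments of $q$ or solutions of a Poisson equation, so they establish what is attainable and need not be cheap to compute.

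---

# Supplementary Material

## A Proofs and Derivations

### Bahadur slopes

*Proof of Proposition 1.* For part 1, let $\mathcal T$ be the integral operator of $h$ on $L^2(q)$. It is positive and of trace class. Since $\mathcal T1=0$ and $|v|_k^2=\langle\mathcal Tv,v\rangle$, we have $w_k=\|\mathcal T\|$.

Under the null, $nT_n^2$ converges in law to $W=\sum_j\nu_jZ_j^2$, where the $\nu_j$ are the eigenvalues of $\mathcal T$ and the $Z_j$ are independent standard normal variables. We have $W\ge w_kZ_1^2$ and $\mathbb Ee^{sW}<\infty$ for $s<1/(2w_k)$. Hence $-2\log\mathbb P(W>t)\sim t/w_k$. Under $p$, we have $T_n\to|p/q|_k$, and part 1 follows.

For part 2, the case $w_k=0$ is trivial. Otherwise, choose a bounded centered $v$ with $|v|_k>|u|_k$. The infimum of $\operatorname{Var}v$ over these choices is $c_k(u)$. For small $\varepsilon>0$, take $t$ strictly between $\varepsilon|u|_k$ and $\varepsilon|v|_k$. By the strong law, eventually $L_n\ge\mathbb P_q(T_n\ge t)$.

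The event $\{T_n\ge t\}$ has probability tending to one under $p'=q(1+\varepsilon v)$. The data processing inequality therefore gives
$$-(1-o(1))\log\mathbb P_q(T_n\ge t)\le n\operatorname{KL}(p'\|q)+\log2.$$
Since $2\operatorname{KL}(p'\|q)=\varepsilon^2\operatorname{Var}v+O(\varepsilon^3)$, the upper bound follows.

Finally, suppose that $\xi$ is finite-dimensional and $\|\xi\|\le K$. Its projection on any unit vector has variance at most $w_k$. Bernstein's inequality and a finite $\eta$-net of the unit sphere give
$$\mathbb P_q(T_n\ge t)\le N_\eta\exp\Big\{-\frac{n(1-\eta)^2t^2}{2w_k+2Kt/3}\Big\}.$$
Use $T_n\to\varepsilon|u|_k$, and let $n\to\infty$, $\eta\to0$ and $\varepsilon\to0$ in this order. ∎

### Spheres and the rotation group

*Proof of Theorem 1.* Rescale $u$ so that $\mathbb Eu^2=\operatorname{Var}u=1$. Put $u_j=\partial_ju$, and $u_{jl}=\partial_j\partial_lu$ for $j\ne l$. The angles are independent, and $\mathbb E\cos^2x_j=j^{-1}\mathbb E\sin^2x_j$. Hence
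$$\mathbb Eu_j^2=\frac1j,\qquad\mathbb Eu_{jl}^2=\frac1{jl}.$$

*Upper bound.* For $j<d$, we have $\partial_du_{jd}=-u_j$ and $\partial_ju_{jd}=-u_d$. Lemma 1 gives
$$|u|_k^2=\sum_{j\le d}\|u_j\|_k^2\le\sum_{j<d}\big(\|u_j\|_k^2+\|u_d\|_k^2\big)\le\sum_{j<d}|u_{jd}|_k^2\le w_k\sum_{j<d}\frac1{jd}.$$

*Lower bound.* Let $s=\lfloor d/5\rfloor$, $S=\{1\}\cup\{j:3\le j\le s\}$ and $f_j=\sqrt j\,u_j$. Consider the following operator on $L^2(q)$:
$$\mathcal T=\sum_{j\in S}\sum_{l=1}^dD_lf_j\otimes D_lf_j.$$
Put $e_{jl}=\sqrt{jl}\,u_{jl}$ and $\zeta_j=(j-1)\cot^2x_j-1$. Since $D_l=\partial_l+(l-1)\cot x_l$,
$$D_lf_j=\sqrt l\,e_{jl}\quad(l\ne j),\qquad D_jf_j=\sqrt j\,\zeta_ju.$$

The reflections $x_i\mapsto\pi-x_i$ preserve $q$. The function $e_{jl}$ is odd under exactly the $j$th and $l$th reflections, while $u$ and $\zeta_ju$ are even under all of them. Thus, the $e_{jl}$ with $j<l$ are orthonormal eigenfunctions of $\mathcal T$, with eigenvalues
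$$l\,\mathbf 1\{j\in S\}+j\,\mathbf 1\{l\in S\}\le d.$$

The other nonzero eigenvalues are those of the Gram matrix of $(\sqrt j\,\zeta_ju)_{j\in S}$. Under the probability density $u^2q$, the angles are independent and $x_j$ has density proportional to $\sin^{j+1}x_j$. Denote expectation under this density by $\mathbb E_*$. For $j\ge3$, integration by parts gives
$$\mathbb E_*\cot^2x_j=\frac1j,\qquad\mathbb E_*\cot^4x_j=\frac3{j(j-2)}.$$
Therefore,
$$\mathbb E_*\zeta_j=-\frac1j,\qquad\operatorname{Var}_*\zeta_j=\frac{2(j-1)^2(j+1)}{j^2(j-2)}\le4.$$
Also, $\zeta_1=-1$. The Gram matrix thus has entries $(jl)^{-1/2}+\delta_{jl}\,j\operatorname{Var}_*\zeta_j$. Its norm is $1$ if $S=\{1\}$, and at most $s+4s\le d$ otherwise. We conclude that
$$\|\mathcal T\|\le d,\qquad\langle\mathcal Tu,u\rangle=\sum_{j\in S}\frac1j\ge\max\Big\{1,\ \log\frac d5-\frac12\Big\}\ge\max\{1,\log d-3\}.$$

It remains to make the features smooth on the sphere. Take a smooth $\chi$ with values in $[0,1]$, equal to zero on $[0,1]$ and one on $[2,\infty)$. Put $\chi_\eta=\prod_{l\ge2}\chi(\eta^{-1}\sin x_l)$. For $l\ge2$, the derivative $\partial_l\chi_\eta$ is bounded by a constant times $\mathbf 1\{\sin x_l\le2\eta\}/\sin x_l$. Since $2\notin S$, we have $f_j/\sin x_l\in L^2(q)$ for all $j\in S$ and $l\ge2$. Dominated convergence gives $D_l(\chi_\eta f_j)\to D_lf_j$ in $L^2(q)$ for every $l$.

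The kernels $\sum_{j\in S}\chi_\eta f_j\otimes\chi_\eta f_j$ are smooth on $\mathcal S^d\times\mathcal S^d$. The integral operators of their Stein kernels converge to $\mathcal T$ in norm. This proves the lower bound.

On $\mathrm{SO}(3)$, we have $X_{23}=\sin\alpha\sin\beta$ and $J\propto\sin\beta$. Both $\partial_\gamma$ and $D_\gamma$ annihilate functions of $(\alpha,\beta)$, so the proof for $d=2$ applies unchanged. ∎

### Concentrated distributions

*Proof of Theorem 2.* We may assume that $\theta(x_0)=0$ and $|b|=1$. Choose a smooth cutoff $\chi$, equal to one near $x_0$ and compactly supported in a coordinate ball. Let $e$ be a unit eigenvector of $H$ for $\lambda_{\max}(H)$. Put
$$u_0=\chi\,b\cdot\theta,\qquad v=\chi\,e\cdot\theta.$$
By Laplace's method, $\sqrt t\,\chi\theta$ converges under $q_t$ to $N(0,H^{-1})$, together with its moments. The mass outside any neighborhood of $x_0$ is exponentially small. Hence
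$$t\operatorname{Var}u\to b^\top H^{-1}b,\qquad t\operatorname{Var}(u-u_0)\to0,\qquad t\operatorname{Var}v\to1/\lambda_{\max}(H).$$
By Eq. (1), it suffices to show that $tC(u_0)\to1/\lambda_{\max}(H)$.

*Upper bound.* Each function $g_i=\partial_iu_0-b_i\,e\cdot\nabla v$ has zero Lebesgue integral and is compactly supported in an open annulus around $x_0$. The annulus is connected because $d\ge2$. On a connected open set, a smooth compactly supported function with zero integral is the divergence of a smooth compactly supported vector field (Lee, 2013, Theorem 17.30). Thus, $g_i=\sum_j\partial_jW_{ij}$, where the $W_{ij}$ are supported in the annulus and depend on neither $t$ nor $k$.

Lemma 1 and the triangle and Cauchy–Schwarz inequalities give
$$|u_0|_k\le\|e\cdot\nabla v\|_k+\sum_{i,j}\|\partial_jW_{ij}\|_k\le|v|_k+\sum_{i,j}|W_{ij}|_k.$$
Consequently,
$$\sqrt{C(u_0)}\le\sqrt{\operatorname{Var}v}+\sum_{i,j}\sqrt{\operatorname{Var}W_{ij}},$$
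and the last sum is exponentially small in $t$.

*Lower bound.* Take $k=\chi\otimes\chi$. Its feature map can be identified with the vector $\xi=(D_i\chi)_i=-t\chi\nabla V+O(1)$. Hence $t^{-1}\mathbb E\xi\xi^\top\to H$, and so $w_k/t\to\lambda_{\max}(H)$. Finally, $|u_0|_k=|\mathbb E[\chi\nabla u_0]|\to1$. ∎

### Bounds on the torus

*Proof of Theorem 3.* Let $f(x_i)$ and $g(x_j)$, $i\ne j$, have unit variances and correlation $r'\ge0$. By Eq. (3),
$$C(f+g)=C(f-g)\le2(1-r'),$$
while $\operatorname{Var}(f+g)=2(1+r')$. This proves the upper bound.

For the lower bound, use $\partial_iD_j=D_j\partial_i-\partial_i\partial_jV$ and integrate by parts twice. For every smooth $\mathbf f$, this gives
$$\mathbb E(\mathcal A^{(1)}\mathbf f)^2=\mathbb E\Big[\sum_{i,j}\partial_if^j\,\partial_jf^i+\mathbf f^\top(\nabla^2V)\mathbf f\Big].\tag{5}$$
For $\eta>0$, define
$$Q(f)=\mathbb E\big[|\nabla f|^2+\{\lambda_{\max}(\nabla^2V)+\eta\}f^2\big].$$
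Eq. (5) implies
$$\mathbb E(\mathcal A^{(1)}\mathbf f)^2+\eta\,\mathbb E|\mathbf f|^2\le\sum_iQ(f^i).\tag{6}$$
In particular, $Q$ is positive definite.

Let $u$ be smooth, centered and nonzero, and solve $\mathcal A^{(2)}\psi=u$. Let $\mathcal H$ be the span of $\partial_1\psi,\dots,\partial_d\psi$, with squared norm $Q$, and let $k$ be its reproducing kernel. Since $|v|_k$ is the supremum of $\mathbb E[v\mathcal A^{(1)}\mathbf f]$ over the unit ball of $\mathcal H^d$, Eq. (6) gives $w_k\le1$.

From $\mathbb E|\nabla\psi|^2=-\mathbb E[\psi u]$ and the definition of $\lambda$, we get $\mathbb E|\nabla\psi|^2\le\mathbb Eu^2/\lambda$. Apply Eq. (5) to $\mathbf f=\nabla\psi$, whose Jacobian is symmetric. We obtain
$$\|\nabla\psi\|_{\mathcal H^d}^2\le\mathbb Eu^2+(\omega+\eta)\mathbb E|\nabla\psi|^2\le\Big(1+\frac{\omega+\eta}\lambda\Big)\mathbb Eu^2.$$
Since $|u|_k\ge\mathbb Eu^2/\|\nabla\psi\|_{\mathcal H^d}$, letting $\eta\to0$ proves the assertion. ∎

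### Construction of efficient kernels

On $\mathbb T^d$, for nonzero $m,n\in\mathbb Z^d$, put
$$\Sigma(m,n)=\varphi(m-n)-\varphi(m)\varphi(-n),\qquad\Gamma(m,n)=\frac{m^\top Gn}{|m|_G|n|_G},$$
where $|m|_G^2=m^\top Gm$. The matrix $\Sigma$ is the covariance matrix of the functions $e^{\mathrm im\cdot x}$.

**Lemma 2.** *Suppose that $\Sigma(m,n)=(m^\top Gn)R(m,n)$ for a Hermitian positive semidefinite matrix $R$. Then there are finite rank kernels $k_N$ such that $c_{k_N}(u)\to\operatorname{Var}u$ for all smooth $u$. Such an $R$ exists if, with the convention $0/0=0$,*
$$\sum_{n\ne0}\frac{|\Sigma(m,n)-\delta_{mn}|}{|\Gamma(m,n)|}\le1\qquad\text{for all }m\ne0.\tag{7}$$

*Proof.* Let $F_N$ be the Fejér kernel on $\mathbb T^d$, normalized to have integral one. Convolution with $F_N$ multiplies Fourier coefficients by a finitely supported real sequence $b_m$. Define
$$k_N(x,\tilde x)=\frac1{(2\pi)^{2d}q(x)q(\tilde x)}\operatorname{Re}\sum_{m,n\ne0}b_mb_nR(m,n)e^{-\mathrm im\cdot x+\mathrm in\cdot\tilde x}.$$
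This is a smooth positive semidefinite kernel of finite rank. For smooth $v=\sum_m\hat v_me^{\mathrm im\cdot x}$, Eq. (2) gives
$$|v|_{k_N}^2=\sum_{m,n\ne0}b_mb_n\Sigma(m,n)\hat v_m\overline{\hat v_n}=\operatorname{Var}(F_N*v).$$
Since $F_N$ is even and nonnegative, Jensen's inequality gives
$$\operatorname{Var}(F_N*v)\le\int(v-\mathbb Ev)^2(F_N*q)\,dx\le\Big(\max\frac{F_N*q}q\Big)\operatorname{Var}v.$$
The Stein kernel is bounded and smooth functions are dense in $L^2(q)$. Hence $w_{k_N}\le\max(F_N*q)/q$, which tends to one. Also, $\operatorname{Var}(F_N*u)\to\operatorname{Var}u$. This proves the first assertion.

Under Eq. (7), the Hermitian matrix $E(m,n)=(\Sigma(m,n)-\delta_{mn})/\Gamma(m,n)$ has absolute row sums at most one. Therefore, $I+E$ is positive semidefinite. Take $R(m,n)=(I+E)(m,n)/(|m|_G|n|_G)$. ∎

### Characterization of fully efficient nulls

*Proof of Theorem 4.* Suppose that $q$ is fully efficient. By Eq. (1) and density, $C(v)=\operatorname{Var}v$ for every bounded $v$. Any pair of functions as in Eq. (3) is therefore uncorrelated. Applying this to the sines and cosines of $s\cdot x$ and $t\cdot x$, we obtain
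$$\varphi(s+t)=\varphi(s)\varphi(t)\qquad\text{whenever }s,t\in\mathbb R^a\times\mathbb Z^{d-a}\text{ and }s^\top Gt=0.\tag{8}$$

*Part 1.* Here $x_1\in[0,\pi]$. Put $f=e_2-(G_{12}/G_{11})e_1$ and $c=f^\top Gf/G_{11}>0$. Then $f\in\mathbb R^a\times\mathbb Z^{d-a}$ and $e_1^\top Gf=0$. For real $\sigma\ne0$, the vectors $\sigma e_1+f$ and $(c/\sigma)e_1-f$ are $G$-orthogonal. Three applications of Eq. (8) give
$$\varphi((\sigma+c/\sigma)e_1)=\varphi(\sigma e_1)\,\varphi((c/\sigma)e_1)\,|\varphi(f)|^2.$$
Since $x_1$ is bounded, this identity extends analytically to all complex $\sigma\ne0$. Put $\sigma=-\mathrm i\tau$ and $\Lambda(\tau)=\mathbb Ee^{\tau x_1}$. Then, for $\tau>0$,
$$\frac{\Lambda(\tau-c/\tau)}{\Lambda(\tau)}=\Lambda(-c/\tau)\,|\varphi(f)|^2.$$
The left side lies between $e^{-\pi c/\tau}$ and $1$. Letting $\tau\to\infty$ gives $|\varphi(f)|=1$. This is impossible, because $f\ne0$ and $x$ has a density.

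*Part 2.* Now $G=I$. Eq. (8) gives $\varphi(m)=\prod_j\varphi_j(m_j)$, where $\varphi_j$ is the characteristic function of $x_j$. Thus, the angles are independent. Translate them so that $\rho_j=\varphi_j(1)\in[0,1)$.

For $i\ne j$ and integers $r,t$, the orthogonal vectors $r(e_i+e_j)$ and $t(e_i-e_j)$ give
$$\varphi_i(r+t)\,\varphi_j(r-t)=\varphi_i(r)\varphi_j(r)\varphi_i(t)\varphi_j(-t).\tag{9}$$
Taking $r=t$ and iterating, we find
$$|\varphi_i(m)|\le\big(\max_j\rho_j\big)^{m^2}\qquad\text{for }m=1,2,4,8,\dots.$$
For a bivariate von Mises distribution, independence forces $\lambda_{12}=0$. Then
$$|\varphi_i(m)|=\frac{I_m(\kappa_i)}{I_0(\kappa_i)}\ge\frac{(\kappa_i/2)^m}{m!\,I_0(\kappa_i)},$$
where $I_m$ is the modified Bessel function. The two bounds are compatible only if $\kappa_1=\kappa_2=0$.

Let $d\ge3$. Eq. (9) gives $\varphi_i(2)=\rho_i^2\rho_j^2$ for all $j\ne i$. If two of the $\rho_j$ are positive, it follows that all of them equal a common $\rho>0$. Induction on $N$, using Eq. (9) with $r=\lceil N/2\rceil$ and $t=\lfloor N/2\rfloor$, then gives $\varphi_i(N)=\rho^{N^2}$. Thus, $q$ is an isotropic wrapped normal.

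Otherwise, $\rho_i\rho_j=0$ for all $i\ne j$. We show by induction that $\varphi_i(N)=0$ for all $i$ and all $N\ge2$. Let $\ell$ be a prime factor of $N$. By Lagrange's theorem, $\ell$ is a sum of four squares. At least two of them are nonzero, so $\ell=r'+t'$, where $r'$ and $t'$ are positive sums of two squares. Their product is again a sum of two squares. Multiplying $r'$ and $t'$ by $N/\ell$, we obtain integers with
$$N=r+t,\qquad rt=y^2+z^2,\qquad r,t,y\ge1.$$
For distinct $i,j,l$, the vectors $re_i+ye_j+ze_l$ and $te_i-ye_j-ze_l$ are orthogonal. Hence
$$\varphi_i(N)=\varphi_i(r)\varphi_i(t)|\varphi_j(y)|^2|\varphi_l(z)|^2.$$
Both $r$ and $y$ are less than $N$. If either is at least two, the right side vanishes by induction. Otherwise, it contains the factor $\rho_i\rho_j=0$. This completes the induction, and shows that $q$ is a cardioid.

*Part 3.* We may take $\mu=0$. For the wrapped normal, Lemma 2 applies with
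$$R(m,n)=\varphi(m)\varphi(n)\int_0^{\sigma^2}e^{s\,m\cdot n}\,ds.$$
This matrix is positive semidefinite. It is the Fourier form of the classical Gaussian covariance representation (see Bobkov et al., 2001).

For the cardioid,
$$\Sigma(m,n)-\delta_{mn}=\rho\,\mathbf 1\{m-n=\pm e_j\}-\rho^2\,\mathbf 1\{m,n\in\{e_j,-e_j\}\}.$$
Nonzero lattice vectors $m$ and $m+e_j$ make an angle of at most $\pi/4$. Indeed, the angle is zero if they lie on the $j$th axis. Otherwise, their distance from that axis is some $\Delta\ge1$, and the angle is
$$\int_{m_j}^{m_j+1}\frac{\Delta}{s^2+\Delta^2}\,ds\le\arctan\frac1\Delta\le\frac\pi4.$$
The sum in Eq. (7) is therefore at most $2\sqrt2\rho$ for $m\ne\pm e_j$, and equals $\rho+2\rho^2$ for $m=\pm e_j$. Both are at most one when $\rho\le1/\sqrt8$. ∎

### Irrational changes of the angles

*Proof of Theorem 5.* Let $K$ denote constants that depend only on $G$. Eq. (4) gives
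$$|\Gamma(m,n)|^{-1}\le K(|m||n|)^{d+1}.\tag{10}$$
If $\Gamma(m,n)\le1/2$, then
$$|m-n|_G^2\ge|m|_G^2+|n|_G^2-|m|_G|n|_G\ge|m|_G|n|_G.$$
If $\Gamma(m,n)>1/2$, then $|\Gamma(m,n)|^{-1}<2$. In both cases, for $m\ne n$,
$$|\Gamma(m,n)|^{-1}\le K|m-n|^{2d+2}.\tag{11}$$
Apply Eq. (11) to the term $\varphi(m-n)$ of $\Sigma$, and Eq. (10) to the term $\varphi(m)\varphi(-n)$. The sum in Eq. (7) is then at most
$$K\sum_{l\ne0}|l|^{2d+2}|\varphi(l)|+K|m|^{d+1}|\varphi(m)|\sum_{n\ne0}|n|^{d+1}|\varphi(n)|\le K(\delta+\delta^2).$$
This is at most one for small $\delta$, and Lemma 2 applies.

Next, the linear functional $G\mapsto m^\top Gn$ on symmetric matrices has Frobenius norm at least $|m||n|/\sqrt2$. Within a fixed bounded set, the matrices that violate Eq. (4) for one pair $(m,n)$ thus have measure $O(c\,(|m||n|)^{-d-1})$. The sum over all pairs is $O(c)$. Letting $c\to0$ shows that almost every $G$ satisfies Eq. (4) for some $c>0$.

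Finally, for the explicit matrix,
$$m^\top Gn=2^{1/3}m_1n_1+(m_1n_2+m_2n_1)+2^{2/3}m_2n_2.$$
The three integer coefficients are those of the nonzero polynomial $(m_1z+m_2)(n_1z+n_2)$, so they do not all vanish. Hence $m^\top Gn$ is a nonzero algebraic integer in $\mathbb Q(2^{1/3})$, and its field norm has absolute value at least one. Its other two conjugates are $O(|m||n|)$. This proves Eq. (4) with $d=2$. ∎
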